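# Sharp delocalisation bounds for the top eigenvector of distance matrices, with a transition at the cubic Euclidean kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance matrices are among the simplest Euclidean random matrices. For independent points with enough moments, their top eigenvector is described by a Fredholm equation, which has to be solved anew for each distribution. Here we ask how far from uniform this eigenvector can be when the distribution is arbitrary. For the kernel $\|x-y\|^p$ with $p>0$, and any points of $\mathbb R^d$ that do not all coincide, we find the best lower bound on the overlap $A$ between the top eigenvector and the uniform vector. The bound equals $1/\sqrt2$ for every $p\le3$, and is a smaller, explicit algebraic function of $2^p$ for $p>3$. The extremal state changes at the same exponent. For $p\le3$, configurations approaching the bound put half of the squared norm on a vanishing fraction of the points. For $p>3$, the only minimisers are certain distributions on three equally spaced collinear points. We also find the sharp bounds over all metric spaces, where the critical exponent is $2$, and for $\ell_r$ distances in unrestricted dimension. Finally, for i.i.d. points with infinite moment of order $2p$, we show that $A\to1/\sqrt2$ almost surely.

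## I. Introduction

Whether eigenvectors are extended or localised is a basic question about any random matrix ensemble. In Euclidean random matrices, whose entries are a fixed function of pairs of random points [1, 2], the answer is constrained by geometry as well as by disorder. A prominent family is that of distance matrices [3],

$$X_{ij}=\frac{\rho(x_i,x_j)^p}{N},\qquad i,j=1,\dots,N, \tag{1}$$

where $\rho$ is a distance and $p>0$. If the points do not all coincide, the top eigenvector $\vec v$ is unique and positive once we impose $\|\vec v\|^2=N$ and fix its sign. Its overlap with the uniform vector is

$$A=\frac1N\sum_{i=1}^N v_i\in(0,1]. \tag{2}$$

The number $A^2$ is a participation ratio: it equals $k/N$ for a vector spread evenly over $k$ sites.

For i.i.d. points and a square-integrable kernel, the leading eigenpairs converge to those of an integral operator [4, 5]. Casaburi and Vivo [6] recently used replicas to compute the density $T(u)$ of the top eigenvector's components, and solved the quadratic Euclidean kernel in terms of $d+2$ coefficients. The first coefficient is exactly the overlap $A$, and $T(u)$ vanishes for $u<1/(2A)$. The spatial average of the principal eigenfunction also enters their criteria for signal recovery in spiked models [7]. In their closed-form solutions for the quadratic kernel, $A$ exceeds $1/\sqrt2$ and approaches this value as the kurtosis grows. This suggests a question that, to our knowledge, has not been considered. For which powers of the distance does the barrier $1/\sqrt2$ exist, and what replaces it when it fails?

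The closest result is due to Steinerberger [8], who proved the sharp bounds $A\ge1/\sqrt2$ and $v_i\ge1/2$ for $p=1$ in any metric space. His argument also applies to Euclidean distances with $p\le2$, and we claim no novelty for the bound in that range (see also [9] on Perron vectors of squared Euclidean distance matrices). For larger $p$, however, the argument gives only $A^2\ge2^{1-p}$. It proceeds through a lower bound on every component, and that bound does deteriorate as soon as $p>2$.

In this work we show that the overlap keeps its bound up to $p=3$, and we determine it exactly beyond. For Euclidean distances, with $\gamma=2^{\max(0,p-2)}$, the optimal inequality in every dimension is

$$A\ge A_*:=\sqrt{\frac{1-\varepsilon}{2}},\qquad
\varepsilon:=\begin{cases}0,&\gamma\le2,\\[4pt]
\sqrt{\dfrac{\gamma(\gamma-2)^3}{(\gamma-1)(\gamma+1)^3}},&\gamma>2.\end{cases} \tag{3}$$

The same formula holds in other geometries with a different $\gamma$. In particular, the overlap bound of [8] remains true for the *squared* distances of any metric space, and in that generality for no higher power. The proof rests on a weighted version of classical moment inequalities for distances [10, 11], from which we borrow the use of interpolation.

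The paper is organised as follows. Section II proves Eq. (3). Section III studies the law of the components and identifies its limit when $A\to A_*$. Section IV proves sharpness, classifies the Euclidean minimisers and treats i.i.d. points with arbitrary tails. Section V concludes. Appendices A and B prove the geometric and the scalar inequalities used in Section II.

## II. Overlap of the top eigenvector with the uniform vector

We treat matrices and their Fredholm limits together. Let $(\mathcal M,\rho)$ be a separable metric space with a base point $o$, and put $f=\rho^p$. A Borel probability measure $P$ is *admissible* if it is not a point mass and $\int\rho(x,o)^{2p}\,dP<\infty$.

The kernel $f$ then defines a non-zero Hilbert–Schmidt operator on $L^2(P)$. Its largest eigenvalue $\lambda$ is positive and has a non-negative eigenfunction,

$$\lambda\psi(x)=\int f(x,y)\psi(y)\,dP(y),\qquad \int\psi^2\,dP=1. \tag{4}$$

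We use Eq. (4) to define $\psi$ at every point. It never vanishes, since $\psi(x)=0$ would force the measure $\psi P$ to sit at $x$, giving $\lambda=0$. If $\varphi$ is any real top eigenfunction, so is $|\varphi|$, and each of $|\varphi|\pm\varphi$ is therefore zero or strictly positive. Hence $\lambda$ is simple.

We write $A=\int\psi\,dP$ and denote by $T$ the law of $\psi(x)$ for $x\sim P$. When $P$ is the empirical measure of $x_1,\dots,x_N$, we recover Eqs. (1) and (2), with $v_i=\psi(x_i)$.

We consider three settings. In each we put $\gamma=2^m$ and $\bar\gamma=\max(\gamma,2)$, with $m$ given in the table. The last column is the value $p_c$ such that $\gamma\le2$ exactly when $p\le p_c$.

| Setting | $m$ | $p_c$ |
|---|---|---|
| (E) Euclidean $\mathbb R^d$, or a complete connected Riemannian $d$-manifold of non-negative sectional curvature, $d\ge1$ | $\max(0,\,p-2)$ | $3$ |
| (L) $\mathbb R^d$ with the $\ell_r$ norm, $1\le r\le\infty$, $\frac1r+\frac1{r'}=1$ | $\max(0,\,p-2,\,\frac pr-1,\,\frac p{r'}-1)$ | $\min(3,2r,2r')$ |
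| (M) any separable metric space | $\max(0,\,p-1)$ | $2$ |

In this section the geometry enters through two inequalities, proved in Appendix A. For every finite measure $\omega$ of mass $|\omega|$, every measurable $\sigma>0$ and every $z\in\mathcal M$,

$$\iint f(x,y)\,d\omega\,d\omega\le2\gamma|\omega|\int f(x,z)\,d\omega(x), \tag{5}$$

$$\iint\frac{f(x,y)}{\sigma(x)+\sigma(y)}\,d\omega\,d\omega\le\bar\gamma|\omega|\int\frac{f(x,z)}{\sigma(x)}\,d\omega(x). \tag{6}$$

Taking $\omega=\psi P$ in Eq. (5), which is the argument of [8], gives the lower edge

$$\psi(z)\ge\frac1{2\gamma A}\qquad\text{for all }z. \tag{7}$$

To go further, we introduce

$$a_x=\frac A{\psi(x)},\qquad d\nu=\frac\psi A\,dP,\qquad d\pi(x,y)=\frac{A^2}{\lambda}f(x,y)\,d\nu(x)\,d\nu(y). \tag{8}$$

Here $\nu$ is a probability measure, $dP=a\,d\nu$, and $0<a\le2\gamma$ by Eq. (7). By Eq. (4), $\pi$ is a symmetric probability measure with marginals $\pi_1=\psi^2P$. Thus $\int a^2\,d\pi_1=A^2$, and

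$$2(A^2-A_*^2)=\int Q(a_x,a_y)\,d\pi,\qquad Q(a,b):=a^2+b^2-1+\varepsilon. \tag{9}$$

From now on, a function of $(a,b)$ under an integral over pairs of points is evaluated at $(a_x,a_y)$.

We split the space into an outer region $O=\{a_x<1\}$, where the components exceed their mean, and an inner region $I=\{a_x\ge1\}$. The integrand $Q$ can be negative only on $O\times O$. We compensate for this by comparing each outer pair with its distances to an inner point. Define

$$R(a)=\sqrt{a^2+\varepsilon},\qquad K(a,b)=2(b-1)\big(1+R(a)\big),$$

$$\sigma(a)=\frac{1-a}{1+R(a)},\qquad J(a,b)=\frac4{\bar\gamma}\,\frac{(1-a)(1-b)}{\sigma(a)+\sigma(b)}\qquad(0\le a,b<1). \tag{10}$$

The function $J$ is positive and bounded. Since $\int a\,d\nu=1$, we may set

$$G:=\int_O(1-a)\,d\nu=\int_I(a-1)\,d\nu .$$

Let $O'\subseteq O$ be measurable. Apply Eq. (6) with the weight $\sigma(a_x)$ to $\omega=(1-a)\mathbf 1_{O'}\nu$, whose mass is at most $G$. For every $z$, this gives

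$$\iint_{O'\times O'}Jf\,d\nu\,d\nu\le4G\int_{O'}\big(1+R(a_x)\big)f(x,z)\,d\nu(x).$$

Averaging over $z$ with the probability measure $(a-1)\mathbf 1_I\,\nu/G$, we obtain

$$\int_{O'\times O'}J\,d\pi\le2\int_{O'\times I}K\,d\pi. \tag{11}$$

If $G=0$, then $O$ is a null set and Eq. (11) is trivial.

Direct expansion shows that $Q=K+(b-1-R(a))^2$. We therefore define a symmetric function $\Delta$ by

$$\Delta(a,b)=\begin{cases}Q(a,b),&a,b\ge1,\\ \big(b-1-R(a)\big)^2,&a<1\le b,\\ Q(a,b)+J(a,b),&a,b<1.\end{cases} \tag{12}$$

Equations (9) and (11) now yield

$$2(A^2-A_*^2)=\int\Delta\,d\pi+\Big[2\int_{O\times I}K\,d\pi-\int_{O\times O}J\,d\pi\Big]\ge\int\Delta\,d\pi. \tag{13}$$

The first line of Eq. (12) is at least $1$, and the second is a square. If $\gamma\le2$, the third line is also elementary. In that case $R(a)=a$ and $J=(1-a^2)(1-b^2)/(1-ab)$, so that

$$Q+J\ge a^2+b^2-1+(1-a^2)(1-b^2)=a^2b^2. \tag{14}$$

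If $\gamma>2$, Appendix B shows that $Q+J\ge0$ on $[0,1)^2$, with equality only at $a=b=c_*$, where

$$\xi_*=\frac{\gamma-2}{\gamma+1},\qquad c_*=\frac12\Big(\frac\varepsilon{\xi_*}-\xi_*\Big),\qquad g_*:=R(c_*)=c_*+\xi_*. \tag{15}$$

Note that $\varepsilon/\xi_*=\sqrt{\gamma(\gamma-2)/(\gamma^2-1)}$ lies in $(\xi_*,1)$, so $0<c_*<1/2$ and $\varepsilon<1$. Hence $\Delta\ge0$ in all cases, and we have proved the following.

**Theorem 1.** *In each of the settings (E), (L) and (M), for every $p>0$ and every admissible $P$, one has $A\ge A_*$. In particular, this holds for the matrix (1) built on any points that do not all coincide. If $p\le p_c$, then $A\ge1/\sqrt2$.*

## III. Density of the top eigenvector's components

### A. General constraints

For the quadratic Euclidean kernel, Eq. (7) is the edge $u\ge1/(2A)$ found in [6]. It is the only constraint on $T$ besides normalisation. Indeed, let $u$ have any law with second moment $1$, mean $A>0$ and support in $[1/(2A),\infty)$. Let $P$ be the law on a line of $\pm\sqrt{u-1/(2A)}$, with an independent fair sign. Then $\psi(x)=x^2+1/(2A)$ solves Eq. (4) with $\lambda=A$. Being positive, it is the principal eigenfunction, and it has the prescribed law.

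For any $p$, one can also bound the weight $W=\int_S\psi^2\,dP$ carried by a set $S$ with $P(S)=w<1$. Equation (5) with $\omega=\psi\mathbf 1_SP$ gives

$$2W-1=\pi(S\times S)-\pi(S^c\times S^c)\le2\gamma\Big(\int_S\psi\,dP\Big)\inf\psi\le2\gamma\sqrt{wW}\sqrt{\frac{1-W}{1-w}} .$$

Since $4W(1-W)=1-(2W-1)^2$, it follows that

$$W\le\frac12+\frac{\gamma\sqrt w}{2\sqrt{1+(\gamma^2-1)w}}. \tag{16}$$

At fixed $p$, a vanishing fraction of the points can therefore carry at most half of the squared norm in the limit.

### B. Configurations close to the bound

Fix $p$ and one of the settings, with $r$ fixed in (L). Consider a sequence of admissible measures along which $A\to A_*$. The underlying space may vary along the sequence.

The laws of $(a_x,a_y)$ under $\pi$ live on the compact square $[0,2\gamma]^2$. It is enough to identify the limit of $T$ along any subsequence on which these laws converge. Call their limit $\theta$. By Eqs. (9) and (13),

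$$\int Q\,d\theta=0,\qquad\int\Delta\,d\pi\to0. \tag{17}$$

Let $\Gamma=\{(a,1+R(a)):0\le a\le1\}$, and let $\Gamma^\top$ be its reflection in the diagonal. Put

$$Z=\{(a,b)\in[0,1]^2:ab=0\}\quad\text{if }\gamma\le2,\qquad Z=\{(c_*,c_*)\}\quad\text{if }\gamma>2.$$

Every point outside $Z\cup\Gamma\cup\Gamma^\top$ has a neighbourhood on which $\Delta$ is bounded away from zero. This follows from the zero sets found in Section II, using $Q+J\ge Q$ near the sides $a=1$ and $b=1$ of the unit square. Hence $\theta$ is supported on $Z\cup\Gamma\cup\Gamma^\top$. On $\Gamma$ we have

$$Q=K=2R(a)\big(1+R(a)\big). \tag{18}$$

*The case $\gamma\le2$.* Suppose that $\nu(a>1+\delta)\ge\delta$ along a further subsequence, for some $\delta>0$. Put $\eta=\min(\delta/2,2^{-p-1})$ and

$$U(x)=\int f(x,y)\,d\nu(y)=\frac\lambda{a_x}.$$

The triangle inequality gives $U(x)\le2^p\big(f(x,z)+U(z)\big)$. If $a_x<\eta$ and $a_z>1$, then $U(z)\le\eta U(x)$, and so $f(x,z)\ge2^{-p-1}U(x)$. Integrating,

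$$\pi(a_x<\eta,\ a_z>1+\delta)\ge2^{-p-1}\delta\,\pi_1(a<\eta).$$

On the event on the left, $\Delta\ge\delta^2/4$. Equation (17) therefore forces $\pi_1(a<\eta)\to0$. Both coordinates are then at least $\eta$, $\theta$-almost surely. Thus $\theta(Z)=0$, and Eq. (18) gives $\int Q\,d\theta>0$, contradicting Eq. (17).

It follows that $\nu(a>1+\delta)\to0$ for every $\delta>0$. Since $a\le2\gamma$ and $\int a\,d\nu=1$, we get $\int|a-1|\,d\nu\to0$. The same holds under $P\le2\gamma\nu$. Therefore $\psi=A/a\to1/\sqrt2$ in $P$-probability.

*The case $\gamma>2$.* Use Eq. (11) with $O'=\{|a_x-c_*|<\delta\}$ and $\delta$ small. Pass to the limit, using lower semicontinuity on the left and enlarging to a closed set on the right. Then let $\delta\to0$. Since $J=-Q$ at $(c_*,c_*)$, we obtain

$$-Q(c_*,c_*)\,\theta\{(c_*,c_*)\}\le2\,Q(c_*,1+g_*)\,\theta\{(c_*,1+g_*)\}.$$

The three atoms $(c_*,c_*)$, $(c_*,1+g_*)$ and $(1+g_*,c_*)$ thus make a non-negative total contribution to $\int Q\,d\theta=0$. By Eq. (18), $Q>0$ on the rest of $\Gamma\cup\Gamma^\top$, so $\theta$ has no other mass.

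Since $d\nu=a\,d\pi_1/A^2$, the limiting law of $a$ under $\nu$ is supported on $\{c_*,1+g_*\}$. Its mean is $1$, so it gives mass $g_*/(1+\xi_*)$ to $c_*$. Under $dP=a\,d\nu$ this mass becomes

$$w_*=\frac{c_*g_*}{1+\xi_*}=\frac{\gamma-2}{2(\gamma^2-1)}. \tag{19}$$

We have proved the following.

**Theorem 2.** *Fix $p$ and a setting as above. Along any sequence of admissible measures with $A\to A_*$, the law $T$ converges weakly to*

$$T_*(u)=\begin{cases}\delta\big(u-1/\sqrt2\big),&p\le p_c,\\[4pt]
(1-w_*)\,\delta\Big(u-\dfrac{A_*}{1+g_*}\Big)+w_*\,\delta\Big(u-\dfrac{A_*}{c_*}\Big),&p>p_c.\end{cases} \tag{20}$$

For $p\le p_c$, the second moment of $T_*$ is $1/2$, whereas that of $T$ is $1$. Half of the squared norm escapes to a vanishing fraction of the points, which is the most that Eq. (16) allows. Applying the theorem to a constant sequence shows that, in this range, $A>1/\sqrt2$ strictly for every admissible $P$.

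## IV. Results for specific configurations and distributions

### A. Two-level configurations

Place mass $1-w$ at a centre, and spread mass $w$ evenly over points $y_1,\dots,y_k$ at a common distance $t$ from it. Suppose that

$$\frac1k\sum_{j=1}^k f(y_i,y_j)=2\gamma't^p\qquad\text{for every }i.$$

The functions that are constant on each of the two groups form an invariant subspace. In its natural orthonormal basis, the operator is

$$t^p\begin{pmatrix}0&\sqrt{w(1-w)}\\ \sqrt{w(1-w)}&2\gamma'w\end{pmatrix}.$$

Write $w=\sin^2\phi$ with $0<\phi<\pi/2$. The positive eigenvector is $(\cos\vartheta,\sin\vartheta)$, where $2\vartheta=\pi/2+\arctan(\gamma'\tan\phi)$. Hence $A=\cos(\vartheta-\phi)$, that is,

$$1-2A^2=\frac{\sqrt w\,\big[\gamma'-2-2(\gamma'-1)w\big]}{\sqrt{1+(\gamma'^2-1)w}}. \tag{21}$$

As $w\to0$ we get $A\to1/\sqrt2$, already with $k=1$. This proves sharpness for $p\le p_c$. The sign of Eq. (21) at small $w$ explains the transition: when $\gamma'>2$, the coupling among the outer points is strong enough to push $A$ below $1/\sqrt2$.

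For $\gamma'=\gamma>2$ and $w=w_*$, the denominator in Eq. (21) is $\sqrt{\gamma/2}$ and the bracket is $\gamma(\gamma-2)/(\gamma+1)$. The right-hand side then equals $\varepsilon$. It remains to realise $\gamma'=\gamma$, at least in a limit.

- In (E) and (L), the endpoints of a minimising geodesic segment, with its midpoint as centre, give $\gamma'=2^{p-2}$.
- In (L), the $k$ coordinate vectors around the origin give $\gamma'=2^{p/r-1}(1-1/k)$. The rows of a $k\times k$ Hadamard matrix, with $k$ a power of two, give $\gamma'=2^{p/r'-1}(1-1/k)$.
- In the hyperbolic plane, $k$ equally spaced points on a circle of radius $t\to\infty$ have mutual distances $2t-O(1)$. Thus $\gamma'\to2^{p-1}(1-1/k)$.

Rational values of $w$ correspond to finite configurations with repeated points. Since the top eigenvalue is simple, these points can be separated with an arbitrarily small change in $A$.

**Theorem 3.** *For every $p>0$, the infimum of $A$ over finite configurations of arbitrary size equals $A_*$. This holds in each individual space of type (E), in (L) when $d$ is unrestricted, and in (M) already for the hyperbolic plane.*

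The barrier $1/\sqrt2$ therefore survives exactly up to $p=3$ on spheres and in flat space, and exactly up to $p=2$ in the hyperbolic plane. Just above the threshold, $1/\sqrt2-A_*$ is of order $(p-p_c)^{3/2}$. For large $p$, $A_*^2\sim2/\gamma$, four times the value obtained by integrating Eq. (7).

### B. Euclidean minimisers

Let $\mathcal M=\mathbb R^d$ and $p>3$, and suppose that $A=A_*$. By Theorem 2, $\psi$ is almost surely constant on $O$ and $P(O)=w_*$. Both non-negative terms in Eq. (13) vanish.

The first gives $\pi(I\times I)=0$. The restriction of $P$ to $I$ is therefore a point mass, which we place at the origin. The second gives equality in Eq. (6) with constant $\sigma$. For independent $x,y\sim P(\cdot\mid O)$, this reads

$$\mathbb E\|x-y\|^p=2^{p-1}\,\mathbb E\|x\|^p. \tag{22}$$

For real $s$, write $\hat s=|s|^{p/2}\operatorname{sgn}s$. Then

$$|s-t|^p\le2^{p-2}(\hat s-\hat t\,)^2,$$

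with equality only if $s=\pm t$. This follows from strict convexity of the power $p/2$ when the signs differ, and from its superadditivity otherwise. For i.i.d. real variables we deduce

$$\mathbb E|s-t|^p\le2^{p-1}\big(\mathbb E|s|^p-(\mathbb E\hat s)^2\big).$$

Now $\|x\|^p$ is a constant multiple of the average of $|n\cdot x|^p$ over unit vectors $n$. Equation (22) thus forces $n\cdot x=\pm\,n\cdot y$ almost surely and $\mathbb E\,\widehat{n\cdot x}=0$, for almost every $n$. Hence $x=\pm y$ almost surely, and the two signs are equally likely. The converse was shown in Section IV A.

**Theorem 4.** *For the kernel $\|x-y\|^p$ on Euclidean $\mathbb R^d$ with $p>3$, an admissible $P$ has $A=A_*$ if and only if, for some $z$ and some $e\ne0$,*

$$P=(1-w_*)\,\delta_z+\frac{w_*}2\,(\delta_{z+e}+\delta_{z-e}).$$

For example, $p=4$ gives $w_*=1/15$. The bound is attained by the $30\times30$ matrix with $28$ points at $0$ and one point at each of $\pm1$. Its top eigenvector is proportional to $(1,\dots,1,\,4+\sqrt{30},\,4+\sqrt{30})$, and

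$$A^2=\tfrac12\big(1-\sqrt{32/375}\big)\approx0.354 .$$

### C. Independent points with arbitrary tails

Let $x_1,x_2,\dots$ be i.i.d. in a separable metric space, with a law $P$ that is not a point mass. We attach an index $N$ to the quantities defined by the empirical measure $P_N$. We also consider the inverse participation ratio $\mathrm{IPR}_N=N^{-2}\sum_iv_i^4$, whose study was proposed in [6].

When $P$ is admissible, convergence is classical [4, 5], and we recall a short proof. Almost surely, $P_N\to P$ weakly and the moments of order $2p$ converge. Fix such a realisation. Skorokhod's representation gives variables $\zeta_N\sim P_N$ converging almost surely to $\zeta\sim P$ on an auxiliary probability space. By uniform integrability, the kernels $f(\zeta_N(\cdot),\zeta_N(\cdot))$ converge in $L^2$ of the product space. As $\lambda$ is simple and isolated, $\psi_N(\zeta_N)\to\psi(\zeta)$ in $L^2$. In particular $A_N\to A$. Uniform integrability of $\psi_N(\zeta_N)^2$ also gives $\mathrm{IPR}_N\le\max_iv_i^2/N\to0$.

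Without square integrability the limiting spectrum can be random, as shown by an example of Vershik and Petrov [12]. The top eigenvector nevertheless has a universal form. Let $h(x)=\rho(x,o)^p$, assume that $\int h^2\,dP=\infty$, and take all norms with respect to $P_N$. Almost surely $\|h\|_2\to\infty$. Moreover, for every $L>0$,

$$\|h\|_1\le L+\|h\|_2\,P_N(h>L)^{1/2},$$

and so $\|h\|_1/\|h\|_2\to0$ almost surely.

For every $\delta>0$ there is a constant $C_\delta$, depending also on $p$, such that

$$|f(x,y)-h(x)-h(y)|\le\delta\big(h(x)+h(y)\big)+C_\delta\sqrt{h(x)h(y)}.$$

By the triangle inequality, the first term suffices when one of $h(x),h(y)$ is much smaller than the other, and the second suffices otherwise. The operators with kernels $f(x,y)$ and $h(x)+h(y)$ therefore differ in norm by at most $2\delta\|h\|_2+C_\delta\|h\|_1$. Since $\delta$ is arbitrary, the difference is $o(\|h\|_2)$.

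The latter operator has eigenvalues $\|h\|_1\pm\|h\|_2$ and $0$, and its top eigenfunction is proportional to $1+h/\|h\|_2$. Its gap is of order $\|h\|_2$, so almost surely

$$\frac{\lambda_N}{\|h\|_2}\to1,\qquad\Big\|\psi_N-\frac1{\sqrt2}\Big(1+\frac h{\|h\|_2}\Big)\Big\|_2\to0. \tag{23}$$

Combining this with the strict inequality noted after Theorem 2, we obtain the following.

**Theorem 5.** *Let the points be i.i.d. with a law $P$ that is not a point mass. If $\int\rho(x,o)^{2p}\,dP=\infty$, then almost surely Eq. (23) holds, $A_N\to1/\sqrt2$, and $T_N$ converges weakly to $\delta(u-1/\sqrt2)$. If the moment is finite and $p\le p_c$, then $A_N$ converges almost surely to a limit strictly larger than $1/\sqrt2$.*

In the infinite-moment case, Eq. (23) also gives

$$\mathrm{IPR}_N=\frac14\,\frac{\sum_iY_i^2}{(\sum_iY_i)^2}+o(1),\qquad Y_i=h(x_i)^2,$$

because the $\ell_4$ norm is bounded by the $\ell_2$ norm and the uniform unit vector has $\ell_4$ norm $N^{-1/4}$. For positive i.i.d. $Y_i$ with a regularly varying tail of index $-\alpha$, $0<\alpha<1$, the expectation of this ratio of sums tends to $1-\alpha$ [13]. Terms with $Y_i=0$ can be discarded. Thus, if $P(\rho(x,o)>t)$ is regularly varying with index $-\mu$ and $0<\mu<2p$, then

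$$\langle\mathrm{IPR}_N\rangle\to\frac14\Big(1-\frac{\mu}{2p}\Big).$$

## V. Conclusion

We have determined the smallest possible overlap between the top eigenvector of a distance matrix and the uniform vector, for every positive power of the distance. In Euclidean space the cubic kernel separates two regimes. For $p\le3$ the extremal state is half uniform and half localised, and i.i.d. points reach it exactly when the Hilbert–Schmidt condition assumed in [6] fails. For $p>3$ a bounded three-point distribution has a smaller overlap, given by Eq. (3).

Two questions remain open. For Euclidean kernels with $p>2$, we do not have a description of all attainable laws $T$ like the one given for $p=2$ in Section III A. For $\ell_r$ distances, some of our extremal examples require $d\to\infty$, and we have not determined the sharp constant at fixed $d$ in those cases.

## Appendix A: Weighted inequalities for distances

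It suffices to prove Eqs. (5) and (6) for finitely supported probability measures. For a general $\omega\neq0$, apply the finite case to the empirical measure of $k$ independent samples from $\omega/|\omega|$. Taking expectations gives the desired inequality with a factor $1-1/k$ on the left, and we let $k\to\infty$.

We first show that, for $p\ge1$, probability weights $\omega_i>0$ and numbers $s_i>0$,

$$\sum_{i,j}\omega_i\omega_j\frac{\rho(x_i,x_j)^p}{(s_i+s_j)^m}\le2\sum_i\omega_i\frac{\rho(x_i,z)^p}{s_i^m}. \tag{A1}$$

Consider setting (L), with $z=0$. Let $\mathcal N(1/p,1/r,t)$ be the best constant, over all $x_i\in\mathbb C^d$, in

$$\Big\|\frac{x_i-x_j}{(s_i+s_j)^t}\Big\|_{L^p(\omega\otimes\omega;\,\ell_r)}\le\mathcal N\,\Big\|\frac{x_i}{s_i^t}\Big\|_{L^p(\omega;\,\ell_r)}.$$

We use the Riesz–Thorin theorem for mixed norms with a change of weight [14–16]. It states that, for a fixed linear map between two such finite-dimensional complex scales, the logarithm of the norm is a convex function of $(1/p,1/r,t)\in[0,1]^3$.

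The bound $\mathcal N\le2^{1/p}$ holds at $(\frac12,\frac12,0)$ by the variance identity. It holds at $(1,y,0)$ and $(0,y,1)$, for every $y\in[0,1]$, by the triangle inequality. It therefore holds on the convex hull of these points.

Let $1/p'=1-1/p$ and $\beta=\min(1/p,1/p',1/r,1/r')$. Choose $y\in[0,1]$ with $\beta+(1-2\beta)y=1/r$. Combining the three points with weights $2\beta$, $1/p-\beta$ and $1/p'-\beta$ gives $(1/p,1/r,t)$, where

$$pt=p-1-p\beta=m.$$

This proves Eq. (A1) in (L).

Setting (M) follows from the case $r=\infty$, because a finite metric space embeds isometrically in $\ell_\infty$ through $x\mapsto(\rho(x,y))_y$. Euclidean space is the case $r=2$.

For a manifold in (E), write $x_i=\exp_z(\tilde x_i)$ along minimising geodesics, so that $\|\tilde x_i\|=\rho(x_i,z)$. Toponogov's hinge theorem for complete manifolds of non-negative sectional curvature [17] gives $\rho(x_i,x_j)\le\|\tilde x_i-\tilde x_j\|$. The Euclidean inequality in the tangent space then implies Eq. (A1).

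Taking $s_i=1$ gives Eq. (5) for $p\ge1$. For $p<1$, Eq. (5) follows from the triangle inequality for the metric $\rho^p$.

For $p>2$ we have $m>0$. Equation (6) then follows from Eq. (A1) with $s_i^m=\sigma(x_i)$, since

$$(s+s')^m\le\frac{\bar\gamma}2\,(s^m+s'^m).$$

For $p\le2$, the function $\sqrt f$ is a metric, and the Cauchy–Schwarz inequality gives

$$\frac{f(x,y)}{\sigma(x)+\sigma(y)}\le\frac{f(x,z)}{\sigma(x)}+\frac{f(y,z)}{\sigma(y)}.$$

Integrating proves Eq. (6) in this range.

## Appendix B: The scalar inequality above the threshold

Let $\gamma>2$ and $a,b\in[0,1)$. If $Q\ge0$, then $Q+J>0$. We may therefore assume that $D:=-Q>0$. The inequality $Q+J\ge0$ is then equivalent to

$$\Psi:=D\left[\frac1{(1+R(a))(1-b)}+\frac1{(1+R(b))(1-a)}\right]\le\frac4\gamma. \tag{B1}$$

We first reduce to the diagonal. Write $a=\sqrt\varepsilon\sinh(\zeta+\tau)$ and $b=\sqrt\varepsilon\sinh(\zeta-\tau)$, with $\zeta\ge0$, and set

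$$c=\sqrt\varepsilon\sinh\zeta,\quad g=\sqrt\varepsilon\cosh\zeta,\quad C=\cosh\tau,\quad S=\sinh\tau,\quad Y=1+(g-c)C.$$

The addition formulas give

$$a=cC+gS,\qquad b=cC-gS,\qquad R(a)=gC+cS,\qquad R(b)=gC-cS.$$

With $D_0=1-g^2-c^2$, we find

$$D=1-R(a)^2-b^2=D_0-2(g^2+c^2)S^2,$$

so $D_0>0$. The two denominators in Eq. (B1) equal $Y-gc\pm(g+c)SY$, and both are positive. Therefore

$$\Psi=\frac{2D_0}{Y-gc}\cdot\frac{1-2(g^2+c^2)S^2/D_0}{1-(g+c)^2S^2/(1-gc/Y)^2}. \tag{B2}$$

The second fraction has a positive numerator and a positive denominator. It is at most $1$, because $(g+c)^2\le2(g^2+c^2)$ and, as $Y\ge1$,

$$(1-gc/Y)^2\ge1-2gc\ge D_0.$$

In the first fraction, $g>c$ gives $Y-gc\ge(1+g)(1-c)$, with equality only if $\tau=0$. Hence

$$\Psi\le\frac{2D_0}{(1+g)(1-c)}, \tag{B3}$$

with equality only if $a=b=c$.

Now put $\xi=g-c>0$, so that $g+c=\varepsilon/\xi$. Expanding,

$$\xi^2\big[4(1+g)(1-c)-2\gamma D_0\big]=(\gamma-1)\varepsilon^2-F(\xi), \tag{B4}$$

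where

$$F(\xi)=\xi^2\big[2(\gamma-2)-4\xi-(\gamma+1)\xi^2\big],\qquad F'(\xi)=4\xi(1+\xi)\big[\gamma-2-(\gamma+1)\xi\big].$$

On $(0,\infty)$, the function $F$ has its unique maximum at $\xi_*$, and

$$F(\xi_*)=\frac{\gamma(\gamma-2)^3}{(\gamma+1)^3}=(\gamma-1)\varepsilon^2.$$

The right-hand side of Eq. (B4) is therefore non-negative, so the right-hand side of Eq. (B3) is at most $4/\gamma$. This proves Eq. (B1). Equality holds exactly when $\tau=0$ and $\xi=\xi_*$, that is, when $a=b=c_*$.
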